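# Learning in Matrix Games cannot be Classified

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicator dynamics, the continuous-time form of exponential weights, is the reference model of learning in games. For games with three actions its phase portraits have been listed completely. In larger games it can imitate essentially any dynamical system on an invariant submanifold, which suggests that no general classification exists. We prove this. We construct an integer payoff matrix that encodes any countable graph when a suitable real number is added to one fixed entry. Two of the resulting games have topologically equivalent dynamics on the space of all fully mixed strategies exactly when their graphs are isomorphic. Hence equivalence of games of a fixed size is not a Borel relation, and no Borel list of numerical invariants determines the phase portrait. For integer payoffs the problem is $\Sigma^1_1$-hard, so it stays undecidable with an oracle for the halting problem. Chaos plays no part: no fully mixed strategy in these games is recurrent.

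## 1. Introduction

A qualitative theory of learning in games should say which behaviours are possible and which games produce them. For small games such a theory exists. Zeeman (1980) sorted generic three-action games by the topological type of their replicator dynamics, and Bomze (1995) completed the list to include all degenerate games.

Andrade, Frongillo and Piliouras (2021) asked whether any general understanding of learning dynamics can be hoped for. They showed that replicator dynamics approximates arbitrary flows, compared this to a reduction in complexity theory, and concluded that the answer is almost certainly negative. Their theorem leaves open the question that a classification has to settle: *Can one tell from the payoffs whether learning behaves in the same way in two games?*

We show that one cannot, even with countably infinite resources.

**Informal Main Theorem.** *Deciding whether two matrix games have the same phase portrait on the fully mixed strategies is at least as hard as deciding whether two countably infinite graphs are isomorphic. This holds for games of one fixed size that differ in a single payoff.*

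An embedding theorem does not give such a statement, even if the embedded systems are themselves hard to classify. It controls one invariant submanifold, whereas the phase portrait also contains every other orbit. For example, the standard embedding writes $\dot x=x(1-cx+x^2)$ in the variables $y_j=x^j$ as
$$\dot y_j=j\,y_j(y_0-cy_1+y_2),\qquad j=0,1,2.$$
Rescaling $y_1$ removes $c$, so all $c>0$ give equivalent games. Yet the original equation has no positive rest point for $c<2$ and two for $c>2$. The difficulty is general: each new action brings a free initial condition, which erases the coefficient that the action was meant to carry.

We overcome it by storing information in equations that are insensitive to these initial conditions, and by finding a normal form for the whole flow. The language is set up in §2 and the main result is in §3. The game is described in §4, and §5 discusses consequences and limits.

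### 1.1. Related Work

The closest results for games are the approximation theorem of Andrade et al. (2021), built on the embedding of Brenig and Goriely (1989), and the Turing completeness theorem of Andrade et al. (2022). Hirota (2026) shows that basin probabilities can be noncomputable. These results concern what happens within a given game. Ours concerns the comparison of entire phase portraits.

In general dynamics, Arnold (1970) showed that the topological classification of singular points has no algebraic solution. Foreman and Gorodetski (2022) reduced graph isomorphism to topological conjugacy of smooth diffeomorphisms, and our theorem is modelled on their statement. Their construction uses $C^\infty$ surgery, which does not extend directly even to analytic systems (Buzzi et al., 2023, §1.1.1). Goncharuk (2026) ruled out complete numerical invariants for analytic flows on the two-torus. We know of no earlier theorem of this kind for replicator or Lotka–Volterra systems.

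Several ingredients are borrowed. Our invariant is built from prolongations of orbits (Bhatia and Szegő, 1970). Arithmetic is encoded by elementary constraints, as in the universality theorems of Mnëv (1988) and Datta (2003). Combining periodic functions with Diophantine equations follows Richardson (1968). Comparing systems of equations through their ideals follows the contact equivalence of Mather (1968).

## 2. Preliminaries

### 2.1. Matrix Games and Replicator Dynamics

A symmetric matrix game is given by $A\in\mathbb R^{m\times m}$. Its mixed strategies form the simplex $\Delta^m\subset\mathbb R^m$. *Replicator dynamics* (RD) is
$$\dot x_i=x_i\big((Ax)_i-x^\top Ax\big),\qquad i\in[m].$$
It describes self-play by a learner who weights each action by the exponential of its cumulative payoff. The state space of this learner is the set $\operatorname{relint}(\Delta^m)$ of fully mixed strategies, and we consider RD on all of it.

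### 2.2. Dynamical Systems Theory

An *orbit* is the image of a maximal solution. Two systems are *topologically equivalent* if a homeomorphism of their state spaces maps orbits onto orbits and preserves the direction of time. We write $A\sim A'$ if RD on $A$ and RD on $A'$ are topologically equivalent on $\operatorname{relint}(\Delta^m)$.

For a finite list $F$ of continuous real functions on a space, $\langle F\rangle$ is the ideal they generate in the ring of continuous functions. We write $f[s_1,\dots,s_k]$ for the divided difference of a smooth function $f$. It is smooth in the nodes and in any parameters of $f$, including where nodes coincide.

### 2.3. Ecological Population Models

A *Lotka–Volterra* (LV) system on $\mathbb R^{m-1}_{++}$ is
$$\dot y_i=y_i\big(\lambda_i+(My)_i\big).$$
Thus the *growth rate* $\dot y_i/y_i$ of each species is an affine function of $y$. The associated game is
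$$A=\begin{pmatrix}M&\lambda\\0&0\end{pmatrix}.$$
In the coordinates $y_i=x_i/x_m$, RD on $A$ is the LV vector field multiplied by $x_m>0$. The two are therefore topologically equivalent (Hofbauer and Sigmund, 1998, Theorem 7.5.1).

A *counter* is a copy of the rock–paper–scissors system
$$\dot\rho_j=\rho_j(\rho_{j+1}-\rho_{j-1}),\qquad j\in\mathbb Z/3 .$$
It conserves the sum and the product of its coordinates. Let $\varphi=(1+\sqrt5)/2$ and $\tau=\log\varphi$. The *observables* of a state $\rho=\rho(0)\in\mathbb R^3_{++}$ are
$$\omega=\rho_1+\rho_2+\rho_3,\qquad X_j=\frac{\rho_j(-\tau)}{\rho_j(0)},\qquad Y_j=\frac{\rho_j(\tau)}{\rho_j(0)} .$$

### 2.4. Classification Problems

The graphs with vertex set $\mathbb N=\{0,1,\dots\}$ form a Cantor space, with one bit for each pair of vertices. A *reduction* between equivalence relations is a map under which two points are equivalent exactly when their images are. We use three known results.

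* **(F1)** Isomorphism of graphs on $\mathbb N$ is not a Borel set of pairs. Isomorphism of countable structures in any countable language has a Borel reduction to it (Friedman and Stanley, 1989).
* **(F2)** For every $\Sigma^1_1$ equivalence relation $\equiv$ on $\mathbb N$ there is a uniformly computable sequence of graphs $H_n$ such that $n\equiv n'$ if and only if $H_n\cong H_{n'}$ (Fokina et al., 2012).
* **(F3)** For every computably enumerable (c.e.) set $W\subseteq\mathbb N^k$ there is an integer polynomial $H$ such that $n\in W$ if and only if $H(n,n')=0$ for some tuple $n'$ of natural numbers (Matiyasevich, 1993).

Let $G_2,G_3,\dots$ be a standard enumeration of the graphs on $\mathbb N$ with c.e. edge sets.

## 3. Main Result: Unclassifiability of Replicator Dynamics in Matrix Games

We tell games apart by the places where a limit of orbits breaks into several orbits.

**Definition 1.** For distinct orbits $\gamma,\gamma'$, write $\gamma\to\gamma'$ if there are points $x_n\to x\in\gamma$ and $x_n'\to x'\in\gamma'$ with each $x_n'$ on the forward orbit of $x_n$. The *skeleton* $\operatorname{Sk}(A)\subseteq\operatorname{relint}(\Delta^m)$ is the union of the orbits $\gamma_0$ that begin a chain
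$$\gamma_0\to\gamma_1\to\gamma_2\to\gamma_3$$
of orbits in $\operatorname{relint}(\Delta^m)$.

A topological equivalence preserves the relation $\to$, so equivalent games have homeomorphic skeletons.

A *one-entry family* consists of the games $A(a)$, $a>0$, obtained by adding $a$ to one fixed entry of a fixed integer matrix.

**Theorem 1.** *There are a one-entry family $A(a)$ and a continuous map $G\mapsto a_G\in(0,1)$ on the graphs with vertex set $\mathbb N$ such that:*

1. *$A(a_G)\sim A(a_{G'})$ if and only if $G\cong G'$.*
2. *For integers $e,e'\ge2$, $A(e)\sim A(e')$ if and only if $G_e\cong G_{e'}$.*
3. *In every $A(a)$, the ratio of two fixed coordinates strictly increases along every fully mixed orbit.*

Together with (F1) and (F2), this gives the following.

**Corollary 1.** *There is an $m$ for which the following hold.*

1. *The relation $\sim$ on $\mathbb R^{m\times m}$ is not Borel. Hence no Borel map $I$ into a Polish space satisfies $I(A)=I(A')\iff A\sim A'$.*
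2. *Isomorphism of countable structures in any countable language has a Borel reduction to $\sim$.*
3. *Every $\Sigma^1_1$ equivalence relation on $\mathbb N$ has a computable reduction to $\sim$ on integer $m\times m$ games.*

Theorem 1 follows from Theorems 2, 3 and 4. We state them with proof sketches and then combine them. The full proofs are in Appendix A.

A *processor* is an LV system on $\mathbb R^n_{++}$ whose solutions $p(t)$ exist for all $t\in\mathbb R$. Each affine function $\ell$ defines a *signal*
$$E(s)=\exp\int_0^{\log s}\ell(p(t))\,dt,\qquad s>0,$$
which depends on the initial state $p=p(0)$. Products and quotients of signals are signals, and so are the powers of $s$.

A *test* is a function $f$ of the form $E$, $(s-s_1)^2E$ or $(s-s_3)^2E$. Its *value* is $f[s_1,1,s_3]$. This is a smooth function of $(s_1,s_3,p)$ on $P=\mathbb R^2_{++}\times\mathbb R^n_{++}$.

**Theorem 2.** *Fix a processor. To each list of $K$ tests, with values $D:P\to\mathbb R^K$, one can assign a game $A$ with $n+12K+7$ actions such that:*

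1. *If $D$ vanishes only where $s_1<1<s_3$, then $\operatorname{Sk}(A)$ is homeomorphic to $D^{-1}(0)\times\mathbb R^{8K+1}$.*
2. *Let $D'$ and $A'$ come from another list of $K$ tests. If a homeomorphism $h$ of $P$ preserves $s_1,s_3$ and satisfies $\langle D'\circ h\rangle=\langle D\rangle$, then $A\sim A'$.*
3. *Each coefficient of the affine function $\ell$ of each test occurs in one entry of $A$, shifted by a fixed integer. All other entries are fixed integers or coefficients of the processor.*
4. *The ratio of two fixed coordinates strictly increases along every fully mixed orbit.*

The game contains a clock that can stall at the three times $\log s_1$, $0$ and $\log s_3$. While it stalls, an auxiliary species drifts at a rate proportional to $f(s)+b_0+b_1s$, where $b_0,b_1$ depend on the initial condition. A chain of four orbits exists only if this rate vanishes at all three times. That is possible exactly when the second divided difference of $f$ vanishes, a condition unaffected by multiplying $f$ by a positive constant. The main work is to show that the flow retains nothing about the tests beyond the ideal of their values, even where the stalling times collide.

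Now let $Q=(\mathbb R^3_{++})^d\times\mathbb R_{++}^{d'}$ consist of $d$ counter states and $d'$ further coordinates. A *program* $F$ is a finite list of integer polynomials in a parameter $a$, the observables of the counters, and the further coordinates. For each $a>0$ it defines a list $F_a$ of smooth functions on $Q$.

**Theorem 3.** *For every program $F$ there are an integer $N$ and a one-entry family $A(a)$, satisfying part 4 of Theorem 2, such that:*

1. *$\operatorname{Sk}(A(a))$ is homeomorphic to $F_a^{-1}(0)\times\mathbb R^N$.*
2. *If $\langle F_{a'}\circ h\rangle=\langle F_a\rangle$ for a homeomorphism $h$ of $Q$, then $A(a)\sim A(a')$.*

Two tests force $(s_1,s_3)=(1/\varphi,\varphi)$. With these values fixed, further tests carry out multiplication, addition and logarithms exactly.

**Theorem 4.** *Let $W\subseteq\mathbb N^5$ be c.e. For $a>0$, let $B_a$ be the bipartite graph in which row $i\in\mathbb N$ is adjacent to column $j\in\mathbb N$ when*
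$$n_1<n_3a<n_2\quad\text{for some }(i,j,n_1,n_2,n_3)\in W .$$
*There is a program $F$ such that, for all $a,a'>0$ and $N\ge0$:*

1. *If $F_a^{-1}(0)\times\mathbb R^N$ and $F_{a'}^{-1}(0)\times\mathbb R^N$ are homeomorphic, then $B_a\cong B_{a'}$.*
2. *If an isomorphism $B_a\to B_{a'}$ preserves both sides, then $\langle F_{a'}\circ h\rangle=\langle F_a\rangle$ for a diffeomorphism $h$ of $Q$.*

The zero set of this program is a picture of $B_a$, with a sheet for each vertex and lines joining adjacent sheets. It is constructed in §4.

**Proof of Theorem 1.** For a graph $G$, define a bipartite graph $B(G)$ whose rows are the vertices of $G$. Each row has three columns adjacent to it alone. There is also a column for each pair of vertices. It is adjacent to both if the pair is an edge of $G$, and is isolated otherwise. Number the columns computably and independently of $G$.

An isomorphism $G\to G'$ induces a side-preserving isomorphism $B(G)\to B(G')$. Conversely, $B(G)$ determines $G$: the rows are the vertices of degree at least three, and two rows are adjacent in $G$ exactly when they have a common neighbour.

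Let $g_k\in\{0,1\}$ record whether the $k$th pair of vertices is an edge, and put
$$a_G=\sum_{k\ge1}(1+2g_k)5^{-k}.$$
A finite bit string of length $k$, with partial sum $\alpha$, is a prefix of $g_1g_2\dots$ exactly when $a_G\in(\alpha,\alpha+5^{-k})$. These intervals lie in $(0,1)$.

Represent a rational interval $(n_1/n_3,n_2/n_3)$ by the triple $(n_1,n_2,n_3)$. For every finite bit string, let $W$ list its interval together with each edge of $B(G)$ that the string forces. For every $e\ge2$, let $W$ also list $(e-\frac12,e+\frac12)$ together with each edge of $B(G_e)$. Then $W$ is c.e., $B_{a_G}=B(G)$, and $B_e=B(G_e)$.

Apply Theorem 4 to $W$, and Theorem 3 to the resulting program. Isomorphic graphs give equivalent games by part 2 of both theorems. Equivalent games have homeomorphic skeletons, so their graphs are isomorphic by part 1 of both theorems. The increasing ratio is supplied by Theorem 3. ∎

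## 4. The Graph Game

The program of Theorem 4 needs integers, and rock–paper–scissors provides them. The *counter equations* are
$$(X_1,X_2,X_3)=(4,\tfrac12,\tfrac12),\qquad (Y_1,Y_2,Y_3)=(2,2,\tfrac14).$$

**Lemma 1.** *There are $\omega_0>0$ and a rational $\delta>0$ such that the solutions of the counter equations are*
$$l_k=\omega_0(1+\delta k)\rho^*,\qquad k\in\mathbb N,\qquad \rho^*=(1,2,4)/7 .$$
*At each solution the Jacobian of the equations has rank three.*

*Proof.* Conservation of the sum gives the identities
$$\sum_j\rho_j(X_j-1)=\sum_j\rho_j(Y_j-1)=0. \tag{1}$$
At a solution they become $3\rho_1-\rho_2/2-\rho_3/2=0$ and $\rho_1+\rho_2-3\rho_3/4=0$. Hence $\rho=\omega\rho^*$.

Let $\Phi$ be the flow of the counter. The states with the same sum and product as $\rho^*$ form a closed convex curve without rest points. This curve is therefore a single orbit, of least period $T$ say. The shift $\kappa\rho=(\rho_2,\rho_3,\rho_1)$ preserves it and commutes with $\Phi$. So $\kappa\rho^*=\Phi^{T_0}\rho^*$ for some $0<T_0<T$, and $3T_0\in T\mathbb Z$.

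Since $\Phi^t(\omega\rho^*)=\omega\Phi^{\omega t}\rho^*$, the counter equations say that $\Phi^{\pm\omega\tau}\rho^*=\kappa^{\pm1}\rho^*$. This holds exactly when $\omega\tau\in T_0+T\mathbb N$. Take $\omega_0=T_0/\tau$ and $\delta=T/T_0\in\{3,3/2\}$.

Suppose that a tangent vector at a solution annihilates all $dX_j$ and $dY_j$. Differentiating (1) shows that it is parallel to $\rho^*$. Along that ray the derivative of $(Y_1,Y_2,Y_3)$ is nonzero, because $\kappa\rho^*$ is not a rest point. So the vector is zero. ∎

Write $L=\{l_0,l_1,\dots\}$, and let $H(i,j,n_1,n_2,n_3,n')$ be a polynomial for $W$ as in (F3). The program uses:

* one counter for each variable of $H$;
* a calibration counter and a spare counter;
* four further positive coordinates $y_0,y_1,y_2,\zeta$.

Each variable of $H$ stands for the *reading* $(\omega/\omega^{\rm cal}-1)/\delta$ of its counter. Fix a rational $c$ with $\omega_0<c<\omega_0(1+\delta)$. Let $J_a\subset Q$ be defined by the counter equations for all the counters, together with
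$$\omega^{\rm cal}+y_0=c,\qquad H=0,\qquad n_1+y_1=n_3a,\qquad n_3a+y_2=n_2. \tag{2}$$
The first equation forces the calibration counter to equal $l_0$, so a counter at $l_k$ reads $k$. The others then say that row $i$ is adjacent to column $j$ in $B_a$. The coordinate $\zeta$ is unconstrained, so $J_a$ is a union of lines.

Let $\rho$ and $\rho'$ be the counters for $i$ and $j$, and put
$$R=\{\rho\in L,\ \zeta=1\},\qquad C=\{\rho'\in L,\ \zeta=2\}.$$
Thus $R$ has a sheet for each row and $C$ has a sheet for each column.

Clear denominators in the equations for $R$, $C$ and $J_a$, and write each in the form "polynomial $=0$". The program $F$ consists of all products of three of these polynomials, one from each list. Then
$$F_a^{-1}(0)=R\cup C\cup J_a .$$
Changing the single payoff $a$ leaves the sheets in place and changes which of them are joined. Appendix A.3 verifies that this program satisfies Theorem 4.

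## 5. Discussion

### 5.1. Invariants of Learning Dynamics

Corollary 1 applies to every countable collection of Borel functions of the payoffs. Numbers of equilibria, eigenvalues, entropies and convergence rates are all included whenever they are Borel. Such a collection either separates two equivalent games or fails to separate two inequivalent ones. Allowing the complete invariant to be a countable graph or group does not simplify matters: it would have to carry the whole isomorphism problem for countable graphs.

### 5.2. Beyond Turing Completeness and Chaos

Whether a computable trajectory enters a computably presented open set can be decided with an oracle for the halting problem. By Corollary 1, no hyperarithmetical oracle decides equivalence of integer games. By part 3 of Theorem 1, this difficulty is present with no rest point, cycle or other recurrence among the fully mixed strategies.

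### 5.3. Scope of the Result

The games are large and non-generic, their skeletons have measure zero, and we have not estimated $m$. Non-isomorphic graphs also give inequivalent games on the closed simplex, and games whose flows are not conjugate by a time-preserving homeomorphism. We do not prove the converse for either of these finer relations. It also remains open whether countable structures suffice as complete invariants for $\sim$.

## A. Proofs

### A.1. Proof of Theorem 2

By §2.3 it suffices to construct an LV system. Append $K$ copies of the test $f=1$, so that there are $2K$ tests with values $\bar D=(D,0)$.

**The clock.** For $i=1,2,3$ take two species with
$$\dot u_i^\pm=u_i^\pm\big(\pm1-2u_i^++2u_i^-\big).$$
Define
$$\theta_i=\tfrac12\log\frac{u_i^+}{u_i^-},\qquad z_i=\frac1{2\sqrt{u_i^+u_i^-}},\qquad \sigma_i=2\sinh\frac{\theta_i}2,\qquad \eta_i=z_i-\sigma_i^2 .$$
Then $\dot\theta_i=1$, which gives part 4. Also
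$$\dot z_i=2z_i(u_i^+-u_i^-)=2\sinh\theta_i,$$
so $\eta_i$ is constant along solutions.

Put $t=\theta_2$, $t_i=t-\theta_i$, $s=e^t$ and $s_i=e^{t_i}$. The $s_i$ are constant along solutions, $s_2=1$, and
$$s-s_i=\sqrt{ss_i}\,\sigma_i. \tag{3}$$

Let $p$ be the result of running the current processor state for time $-t$. It too is constant along solutions. Write $\pi=(s_1,s_3,p,\eta)\in\Pi=P\times\mathbb R^3$. The pair $(t,\pi)$ identifies the joint state space of the clock and the processor with
$$\Omega=\{(t,\pi)\in\mathbb R\times\Pi:\ z_i=\sigma_i^2+\eta_i>0\text{ for }i=1,2,3\}.$$
For fixed $\pi$, call $\{t:z_i\le0\}$ the $i$th *gap*. It is empty if $\eta_i>0$. Otherwise it is a closed interval centred at $t_i$, possibly a single point. Put
$$r=(z_1z_2z_3)^{-1/2}.$$

**The test species.** For a test $f=E$ let $\hat f=E$. For a test $f=(s-s_i)^2E$ let
$$\hat f=ss_iz_iE=f+\eta_i\,ss_iE .$$
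The five functions $r\hat f,\ r,\ r,\ rs,\ rs$ are positive on $\Omega$. Their logarithmic derivatives along solutions are affine in the clock and processor species, since those of $r$, $z_i$, $s$ and $E$ are, respectively,
$$-\sum_i(u_i^+-u_i^-),\qquad 2(u_i^+-u_i^-),\qquad 1,\qquad \ell .$$

For each test, add five species $w_0,\dots,w_4$ whose growth rates are the logarithmic derivatives of these five functions. Add a sixth species $V$ with growth rate $w_0+w_1-w_2+w_3-w_4$. This completes the system. It has $6+n+12K$ species, and part 3 holds.

The ratios $c_0,\dots,c_4$ of $w_0,\dots,w_4$ to the five functions are constant along solutions. Replace the six new coordinates by
$$v=\frac{\log V}{c_0},\qquad b_0=\frac{c_1-c_2}{c_0},\qquad b_1=\frac{c_3-c_4}{c_0},$$
together with $\log c_0$, $\log(c_1c_2)$ and $\log(c_3c_4)$. These six coordinates range over all of $\mathbb R^6$. The last three are constant and affect nothing, so we call them *idle*. The only coordinates that move are $t$ and the $v$'s:
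$$\dot t=1,\qquad \dot v=r\,(\hat f+b_0+b_1s). \tag{4}$$

The next lemma will let us remove most of $\hat f$ from (4).

**Lemma 2.** *Let $\psi=r\,g\,k_1k_2k_3$, where $g$ is continuous on $\mathbb R\times\Pi$ and each $k_i$ is either $\sigma_i$ or $\eta_i$. Then there is a continuous function $\Psi$ on $\Omega$ with $\partial_t\Psi=\psi$.*

*Proof.* Choose a continuous $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. On $\Omega$ define
$$\chi_i^0=1-\chi(-\eta_i/z_i),\qquad \chi_i^\pm=\chi(-\eta_i/z_i)\,\mathbf 1\{\pm\sigma_i>0\}.$$
These three functions are continuous and sum to one, because $\sigma_i=0$ forces $\eta_i>0$ on $\Omega$. It suffices to treat $\psi_\epsilon=\psi\prod_i\chi_i^{\epsilon_i}$ for each $\epsilon\in\{0,+,-\}^3$.

Consider the open set
$$U=\Big\{(t,\pi)\in\mathbb R\times\Pi:\ \epsilon_i\sigma_i>\sqrt{\max(-\eta_i,0)}\ \text{ whenever }\epsilon_i\ne0\Big\}.$$
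The function $\psi_\epsilon$ vanishes on $\Omega\setminus U$. Extend it by zero to $U\setminus\Omega$.

This extension is locally bounded on $U$. If $\epsilon_i\ne0$, then $z_i>0$ throughout $U$. If $\epsilon_i=0$, then wherever $\chi_i^0\ne0$ we have $|\eta_i|\le2z_i$ and $\sigma_i^2\le3z_i$, so
$$|k_i|/\sqrt{z_i}\le\max\big(\sqrt3,\sqrt{2|\eta_i|}\big).$$
The extension can be discontinuous only where some $z_i=0$, which happens at finitely many $t$ for each $\pi$.

The slice of $U$ over $\pi$ is an open interval, possibly empty, whose finite endpoints are continuous in $\pi$. On the open set of $\pi$ where it is nonempty, choose a point $t_*(\pi)$ of the slice continuously. Put
$$\Psi_\epsilon(t,\pi)=\int_{t_*(\pi)}^t\psi_\epsilon(t',\pi)\,dt'\quad\text{on }U\cap\Omega,$$
and $\Psi_\epsilon=0$ on $\Omega\setminus U$. By dominated convergence $\Psi_\epsilon$ is continuous on $U\cap\Omega$, and there $\partial_t\Psi_\epsilon=\psi_\epsilon$.

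It remains to check the points of $\Omega\cap\partial U$. At such a point $\epsilon_i\sigma_i=\sqrt{\max(-\eta_i,0)}$ for some $i$ with $\epsilon_i\neq0$. Since $z_i>0$, this forces $\eta_i>0$. Then $\chi_i^{\epsilon_i}$ vanishes on all nearby slices, so both $\psi_\epsilon$ and $\Psi_\epsilon$ vanish near the point. ∎

**The normal form.** Collect the $2K$ tests into vectors. Newton's interpolation formula gives, up to a polynomial of degree at most one in $s$,
$$\hat f\equiv\hat f[s_1,s_2,s_3]\,s^2+\hat f[s_1,s_2,s_3,s]\prod_{i=1}^3(s-s_i).$$
Here $\hat f[s_1,s_2,s_3]=\bar D+\sum_i\eta_iD_i$ with smooth $D_i$. Moreover, $s^2$ differs from $\prod_{j\ne i}(s-s_j)$ by a polynomial of degree at most one. Using (3), we obtain
$$\hat f=\beta_0+\beta_1s+\bar Ds^2+\big(g_0\sigma_1\sigma_2\sigma_3+g_1\eta_1\sigma_2\sigma_3+g_2\sigma_1\eta_2\sigma_3+g_3\sigma_1\sigma_2\eta_3\big),$$
where $\beta_0,\beta_1$ are smooth on $\Pi$ and the $g_j$ are smooth on $\mathbb R\times\Pi$.

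By Lemma 2, $r$ times the bracket equals $\partial_t\Psi$ for a continuous vector function $\Psi$ on $\Omega$. Replacing $(v,b_0,b_1)$ by $(v-\Psi,\ b_0+\beta_0,\ b_1+\beta_1)$ is a homeomorphism of the whole state space. It maps the solutions of (4) to those of
$$\dot t=1,\qquad \dot v=r\,\big(b_0+b_1s+\bar D(s_1,s_3,p)\,s^2\big), \tag{5}$$
with all other coordinates constant.

**Proof of part 2.** Put $\tilde D=D'\circ h$. Since the ideals agree, there are continuous matrix functions $M,M'$ on $P$ with $\tilde D=MD$ and $D=M'\tilde D$. Two block shears and a swap give
$$(D,0)\mapsto(D,\tilde D)\mapsto(0,\tilde D)\mapsto(\tilde D,0).$$
Their composition is a continuous map $\Lambda:P\to GL_{2K}(\mathbb R)$ with $\Lambda\bar D=\bar D'\circ h$.

Apply $h$ to $(s_1,s_3,p)$, apply $\Lambda(s_1,s_3,p)$ to each of $v,b_0,b_1$, and fix $t$, $\eta$ and the idle coordinates. Since $h$ preserves $s_1$ and $s_3$, this map preserves $\Omega$ and $r$. It is a homeomorphism, and it carries the solutions of (5) for $D$ to those for $D'$.

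**Proof of part 1.** We work with (5). Suppose that $\gamma\to\gamma'$, with $x_n\to x$ and $x_n'\to x'$ as in Definition 1. Then $x$ and $x'$ have the same constants of motion, and $t(x)\le t(x')$.

If no gap met $[t(x),t(x')]$, passing to the limit in the integral of (5) would give $x'\in\gamma$. So $\gamma'$ lies over a strictly later component of the complement of the gaps. A chain of three arrows therefore needs four components. Hence the three gaps are nonempty and pairwise disjoint, and each arrow crosses exactly one of them.

Consider the arrow crossing gap $i$. For large $n$, the segment from $x_n$ to $x_n'$ passes through the time $t_i(x_n)$, where $z_i=\eta_i(x_n)$. Thus $\eta_i(x_n)>0$, and in the limit $\eta_i=0$.

On these segments the other two functions $z_j$ are bounded away from zero. So $\dot v=z_i^{-1/2}\,G_n(t)$, with $G_n$ Lipschitz uniformly in $n$. Since $|t-t_i|\le|\sigma_i|\le\sqrt{z_i}$,
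$$v(x_n')-v(x_n)=G_n\big(t_i(x_n)\big)\int_{t(x_n)}^{t(x_n')}\frac{dt}{\sqrt{z_i}}+O(1).$$
The left side is bounded, while the integral tends to infinity by Fatou's lemma. Therefore $G_n(t_i(x_n))\to0$, which gives
$$b_0+b_1s_i+\bar Ds_i^2=0 .$$
This holds at three distinct points $s_i$, so $b_0=b_1=\bar D=0$.

Conversely, suppose that $\eta=0$ and $b_0=b_1=\bar D=0$. Then $t_1<t_2<t_3$ by hypothesis. For each fixed $v$ and fixed idle coordinates there are four orbits, one over each component of $\mathbb R\setminus\{t_1,t_2,t_3\}$. Replacing every $\eta_i$ by $1/n$ gives a single orbit on which $t$ covers $\mathbb R$ and $v$ is constant. Letting $n\to\infty$ shows that the four orbits form a chain.

The skeleton is therefore
$$\{\eta=0,\ b_0=b_1=0,\ D=0,\ t<t_1\}.$$
Besides the point of $D^{-1}(0)$, its coordinates are $\log(t_1-t)$, the $2K$ components of $v$, and $6K$ idle coordinates. ∎

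### A.2. Proof of Theorem 3

Say that a finite list of smooth functions *cuts out* a closed submanifold $Z$ if its common zero set is $Z$ and its differentials span the conormal space at every point of $Z$. Such a list generates the ideal $I(Z)$ of all smooth functions vanishing on $Z$. Indeed, this holds near points of $Z$ by Hadamard's lemma, and near other points because some function in the list is nonzero. A partition of unity makes it global.

**Fixing the times.** For a signal $E$ consider the tests
$$T_X(E)=(s-s_3)^2sE,\qquad T_Y(E)=(s-s_1)^2s^{-2}E,\qquad T_+(E)=E .$$
We use the identities
$$((s-s_3)g)[s_1,1,s_3]=g[s_1,1],\qquad ((s-s_1)g)[s_1,1,s_3]=g[1,s_3].$$
They show that $T_X(1)$ and $T_Y(1)$ have the values
$$s_1+1-s_3\qquad\text{and}\qquad\frac{s_1(1+s_3)-s_3}{s_3^2}.$$
Their only common positive zero is $(s_1,s_3)=(1/\varphi,\varphi)$. There the Jacobian determinant is $(s_1+s_3)/s_3^2\ne0$. We include both tests.

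Write $X(E)=E(1/\varphi)$ and $Y(E)=E(\varphi)$, and recall that $E(1)=1$. At $(s_1,s_3)=(1/\varphi,\varphi)$, the values of $T_X(E)$, $T_Y(E)$ and $T_+(E)$ are
$$\varphi\,(X(E)-1),\qquad \frac{Y(E)-1}{\varphi},\qquad \varphi^3\Big(\frac{X(E)}{\varphi}+\frac{Y(E)}{\varphi^2}-1\Big).$$
We describe tests below by the equations that they impose at these times.

**Variables.** A *variable* is a pair of species $x^\pm$ with growth rate zero. Put $x=x^+-x^-$ and $\xi=\varphi^x>0$. The signal $S_\xi=s^x$ satisfies
$$X(S_\xi)=1/\xi,\qquad Y(S_\xi)=\xi .$$
As coordinates for the pair we use $x$ and $\log(x^+x^-)$. The second is idle, meaning that no test depends on it.

Start with $d$ counters and $d'$ variables, which provide the point $q\in Q$. We enlarge the processor by three operations. Each adds a new variable $\xi$, possibly some other species, and *defining tests*.

1. *Reading a signal.* For an existing signal $E$, the test $Y(E/S_\xi)=1$ imposes $\xi=Y(E)$. Alternatively, $X(ES_\xi)=1$ imposes $\xi=X(E)$. This produces the constant $1$ and products of variables. It also produces the observables $X_j,Y_j$, since $\rho_j(\log s)/\rho_j(0)$ is a signal.

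2. *Addition.* Add two species of growth rate $0$ and two of growth rate $1$. Let $x',y'\in\mathbb R$ be the differences within the two pairs at time zero. The logarithms of the products within the pairs are idle. The sum of the two differences defines the signal $U=s^{x'}e^{y'(s-1)}$.

   The linear map $(x',y')\mapsto(\log X(U),\log Y(U))$ has determinant $-\tau(\varphi+\varphi^{-1}-2)\ne0$. Given variables $\xi_1,\xi_2$, impose
   $$X(U\,s\,S_{\xi_1}/S_\xi)=1,\qquad Y(U\,s^{-2}S_\xi/S_{\xi_2})=1,\qquad \frac{X(U)}\varphi+\frac{Y(U)}{\varphi^2}=1 .$$
   The first two equations give $X(U)=\varphi\xi_1/\xi$ and $Y(U)=\varphi^2\xi_2/\xi$. The third then becomes $(\xi_1+\xi_2)/\xi=1$.

3. *Logarithms.* Let $E$ be an existing signal with $Y(E)>1$, and write the new variable as $\xi=\varphi^x$. Add a species $y$ with growth rate $x^+-x^-$, so that $y(t)=y(0)e^{xt}$. The signal $U$ defined by $\ell=y$ satisfies
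   $$\log X(U)=-y(0)\int_{-\tau}^0e^{xt}\,dt,\qquad \log Y(U)=-\xi\log X(U).$$
   Impose $X(U/s)=1$ and $Y(E/U)=1$. The first equation says $\log X(U)=-\tau$, and determines $y(0)>0$ from $x$. The second then becomes $\xi=\log_\varphi Y(E)$.

   Taking $E=s^\omega$, the signal defined by $\ell=\rho_1+\rho_2+\rho_3$, produces the observable $\omega$. Taking $E=s^a$ produces $a$. We do the latter exactly once.

In each operation, the new tests determine the new non-idle coordinates uniquely on the zero set of the earlier tests. The eliminations just given show that the Jacobian in these coordinates is invertible there. Earlier tests do not involve the new coordinates.

**Evaluating the program.** Write each polynomial of $F$ as $F^+-F^-$, where $F^\pm$ are nonzero polynomials with nonnegative integer coefficients. Use the three operations to produce variables $\xi^\pm=F^\pm$. Then add the *final test* $Y(S_{\xi^+}/S_{\xi^-})=1$.

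Every species of the processor is constant, is exponential in $t$, or belongs to a counter. So all solutions exist for all time. All coefficients of the processor and of the tests are fixed integers, except for one constant term that equals $a$ plus an integer. By part 3 of Theorem 2, the resulting games form a one-entry family.

The space $P$ has global coordinates $(q,\alpha,\iota)$. Here $\iota$ lists the idle coordinates, and $\alpha$ lists $\log s_1$, $\log s_3$ and the non-idle coordinates introduced by the operations. We use $\log y(0)$ in operation 3, so that both $\alpha$ and $\iota$ range over Euclidean spaces.

The Jacobian of the defining tests in $\alpha$ is block triangular and invertible along their zero set. They therefore cut out a smooth graph $\alpha=g_a(q)$. On this graph each final test has the value $(F^+-F^-)/(\varphi F^-)$, with $F^->0$. Consequently the list $D_a$ of all test values satisfies
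$$\langle D_a\rangle=\big\langle\,\alpha-g_a(q),\ F_a(q)\,\big\rangle. \tag{6}$$

Its zero set is homeomorphic to the product of $F_a^{-1}(0)$ with a Euclidean space, and $s_1<1<s_3$ on it. Part 1 now follows from part 1 of Theorem 2.

For part 2, extend $h$ to the homeomorphism
$$(q,\alpha,\iota)\mapsto\big(h(q),\ \alpha-g_a(q)+g_{a'}(h(q)),\ \iota\big)$$
of $P$. It preserves $s_1$ and $s_3$, because the corresponding components of $g_a$ and $g_{a'}$ are the constants $-\tau$ and $\tau$. By (6) it pulls $\langle D_{a'}\rangle$ back to $\langle D_a\rangle$. Part 2 of Theorem 2 applies. ∎

### A.3. The Graph Game: Proof of Theorem 4

We use the program of §4. Write a point of $Q$ as $(\rho,\rho',w,\zeta)$, where $w\in Q'$ lists the other counters and $y_0,y_1,y_2$. Then $Q'$ is diffeomorphic to a Euclidean space of dimension at least three.

We have $J_a=S_a\times\mathbb R_{++}$, where $S_a$ is closed and discrete. This is because $L$ is closed and discrete, and the counters determine $y_0,y_1,y_2$. Let $S_a(i,j)\subset Q'$ be the fibre of $S_a$ over $(l_i,l_j)$. It is empty if row $i$ is not adjacent to column $j$. Otherwise it is infinite, because the spare counter can take any value in $L$.

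**Proof of part 1.** Let $Z=(R\cup C\cup J_a)\times\mathbb R^N$ and $Z_0=(R\cup C)\times\mathbb R^N$. Every point of $Z\setminus Z_0$ has a neighbourhood in $Z$ homeomorphic to $\mathbb R^{N+1}$. No point of $Z_0$ does, by invariance of domain, since the sheets have dimension $\dim Q-4>1$. So the topology of $Z$ determines $Z_0$.

The components of $Z_0$ correspond to the vertices of $B_a$. The components of $Z\setminus Z_0$ are the sets $\{x\}\times I\times\mathbb R^N$, where $x\in S_a$ and $I$ is $(0,1)$, $(1,2)$ or $(2,\infty)$.

Two distinct components of $Z_0$ both meet the closure of one such set exactly when they are an adjacent row and column. Thus the topology of $Z$ determines $B_a$ up to isomorphism.

For part 2 we need a standard fact.

**Lemma 3.** *Let $k\ge3$. Every bijection between two infinite closed discrete subsets of $\mathbb R^k$ extends to the end map of a smooth isotopy of $\mathbb R^k$ that starts at the identity.*

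*Proof.* By passing through a third set, we may assume that the two sets are disjoint. Write the bijection as $p_n\mapsto p_n'$.

Inductively join $p_n$ to $p_n'$ by a polygonal arc in $\{|x|>\min(|p_n|,|p_n'|)-1\}$ that avoids the earlier arcs and all other points of both sets. This is possible because removing finitely many polygonal arcs and a closed discrete set does not disconnect a connected open subset of $\mathbb R^k$ when $k\ge3$.

The arcs are disjoint and form a locally finite family. They therefore have disjoint connected open neighbourhoods that also form a locally finite family. In the $n$th neighbourhood, move $p_n$ to $p_n'$ by a compactly supported smooth isotopy. Perform all these isotopies at once. ∎

**Proof of part 2.** Let the isomorphism permute the rows by $\mu$ and the columns by $\nu$. By Lemma 3 there are diffeomorphisms $g,g'$ of $\mathbb R^3_{++}$ with
$$g(l_i)=l_{\mu(i)},\qquad g'(l_j)=l_{\nu(j)}.$$
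For each edge $(i,j)$ of $B_a$, Lemma 3 also gives a smooth isotopy $\psi_{ij}^t$ of $Q'$ with
$$\psi^0_{ij}=\mathrm{id},\qquad \psi^1_{ij}\big(S_a(i,j)\big)=S_{a'}\big(\mu(i),\nu(j)\big).$$

Choose smooth functions $\chi_{ij}(\rho,\rho')\in[0,1]$ with $\chi_{ij}(l_i,l_j)=1$ and with disjoint, locally finite supports. Over the support of $\chi_{ij}$ define
$$h(\rho,\rho',w,\zeta)=\Big(g(\rho),\ g'(\rho'),\ \psi_{ij}^{\chi_{ij}(\rho,\rho')}(w),\ \zeta\Big).$$
Elsewhere use the same formula with $w$ unchanged. Then $h$ is a diffeomorphism of $Q$ with $h(R)=R$, $h(C)=C$ and $h(J_a)=J_{a'}$.

By Lemma 1, the equations for $R$ and $C$ cut out these submanifolds. The same holds for $J_a$: the counter equations have full rank in the counters, and (2) has full rank in $y_0,y_1,y_2$. Clearing denominators only multiplies the equations by functions that vanish nowhere.

Hence $F_a$ generates the product ideal $I(R)\,I(C)\,I(J_a)$ in the ring of smooth functions. Pulling back by $h$ shows that $F_{a'}\circ h$ generates the same ideal. The two lists then also generate the same ideal of continuous functions, so $\langle F_{a'}\circ h\rangle=\langle F_a\rangle$. ∎
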